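# The Query Complexity of Determining the Dimension of Maximum-Norm GIRGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedrich, Göbel, Katzmann and Schiller showed that the dimension $d$ of a geometric inhomogeneous random graph (GIRG) can be read off its clustering in linear time. We determine how much of the graph has to be inspected for this task. We consider threshold GIRGs under the maximum norm, with any power-law exponent $\beta>2$ and with $d\to\infty$, $d=o(\log n)$. Algorithms access the graph through weight, degree, neighbour and pair queries.

Our main result is a lower bound with an explicit base $\rho(\beta)\in(1,4/3]$. If the adjacency arrays are in random order, no adaptive algorithm with $d^{-C}\rho^d$ queries, for a constant $C=C(\beta)$, can tell dimension $d$ from dimension $d+1$, or even from a Chung–Lu graph. This is tight up to a polynomial in $d$: given the other model parameters, $d^2\rho^d$ queries suffice to find $d$.

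Sampling the clustering statistic of Friedrich et al. costs about $(4/3)^d$ queries. This base is optimal exactly when $\beta\ge 10/3$. For smaller $\beta$ it pays to search for hubs first. The formula for $\rho$ changes again at $\beta=13/4$ and at $\beta=3$, and $\rho\to1$ as $\beta\to2$.

## 1 Introduction

The dimension of the space underlying a network leaves a trace in its short cycles. Almagro et al. (2022) used this to estimate the dimension of real networks. Friedrich et al. (2023) gave the approach a rigorous basis in the GIRG model of Bringmann et al. (2019). They proved that, among vertices of similar weight, a path of length two closes to a triangle with probability about $(3/4)^d$. From this they derived a linear-time test for every dimension $d=o(\log n)$.

Estimating a probability does not require the whole graph. One can sample paths of length two, as Schank and Wagner (2005) do for clustering coefficients, and then about $(4/3)^d$ samples are needed to see a triangle. An adaptive algorithm has many other options. It can move to hubs, look for longer cycles, exploit the birthday paradox, or measure correlations between the degrees of nearby vertices. We ask how much these options can save.

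Earlier work on dimension estimation concerns consistency. Bubeck et al. (2016) treat dense spherical graphs, and Bangachev and Bresler (2023) treat the maximum norm at polynomial degrees. Atamanchuk et al. (2023) treat homogeneous graphs of fixed dimension, and two of their estimators use only the neighbourhood of one vertex. Work on detecting geometry, such as Michielan et al. (2022) and Du et al. (2026), gives the test the entire graph. Lu (2026) analyses adaptive exploration of geometric graphs for a different task, nearest neighbour search. We know of no earlier query lower bound for the dimension of a GIRG.

**GIRGs and Chung–Lu graphs.** Fix $\beta>2$ and $\lambda,w_0>0$. Each vertex $v\in\{1,\dots,n\}$ independently receives a weight with $\Pr[w_v>w]=(w/w_0)^{1-\beta}$ for $w\ge w_0$, and a uniform position $x_v$ on the $d$-dimensional unit torus. In the GIRG, $u$ and $v$ are adjacent if and only if
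$$\|x_u-x_v\|_\infty\le\tfrac12(\lambda w_uw_v/n)^{1/d}.$$
In the Chung–Lu graph, given the weights, they are adjacent independently with probability $\min\{1,\lambda w_uw_v/n\}$.

**Queries.** We use the general graph model of Kaufman et al. (2004). An algorithm may ask for the degree of a vertex, for the $i$-th entry of its adjacency array, or whether two vertices are adjacent. Since the test of Friedrich et al. is given the weights, we also allow queries for the weight of a vertex. Positions are hidden. Algorithms may be randomised and adaptive.

**The base $\rho$.** Write $a=\beta-2$, and for $x,y\ge1$ let
$$P(x,y)=1-\frac{(x+y-xy)_+^2}{4xy}.$$
For $a\le1$, let $H\in(1,2)$ be the unique solution of
$$\max_{\theta\ge1}\,(H/\theta)^aP(\theta,H)=1. \tag{1}$$
We define
$$\rho=\begin{cases}H^a& 2<\beta\le3,\\ (5/4)^a&3\le\beta\le13/4,\\ a^a(4a-4)^{1-a}&13/4\le\beta\le10/3,\\ 4/3&\beta\ge10/3.\end{cases}$$
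Some rounded values follow.

| $\beta$ | 2.1 | 2.25 | 2.5 | 3 | 3.25 | $\ge10/3$ |
|---|---|---|---|---|---|---|
| $\rho$ | 1.066 | 1.146 | 1.207 | 1.250 | 1.322 | 1.333 |

### 1.1 A lower bound for adaptive algorithms

**Theorem 1.** *There is a constant $C=C(\beta)$ with the following property. Let $d\to\infty$ with $d=o(\log n)$, and let the adjacency arrays be in independent uniformly random order. For every algorithm that makes at most $d^{-C}\rho^d$ queries, its outputs on the following inputs are within total variation distance $o(1)$ of each other:*

- *a GIRG of dimension $d$;*
- *a GIRG of any dimension $d'$ with $d\le d'=o(\log n)$;*
- *a Chung–Lu graph.*

*Moreover, asymptotically almost surely, the vertices it encounters induce a forest.*

The bound therefore also applies to algorithms that must work for every order of the arrays.

The overall plan, showing that the algorithm sees only a random forest, goes back to Goldreich and Ron (2002). Two difficulties arise here. First, the algorithm controls the shape and the weights of its forest, and $N$ queries create about $N^2$ pairs that could close a cycle. We handle this with an inequality that balances the number of paths with given weights against their closing probability (Lemma 7). Second, a single degree query counts up to exponentially many unseen vertices, and nearby hubs share many of them. We show that the resulting correlations are hidden by the Poisson fluctuations of the degrees.

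### 1.2 A matching algorithm

**Theorem 2.** *There is an algorithm that is given $n,\beta,\lambda,w_0$, but not $d$, and has the following property. If $d\to\infty$ and $d=o(\log n)$, then for any order of the adjacency arrays, asymptotically almost surely, it makes at most $d^2\rho^d$ queries to a GIRG of dimension $d$, finds a triangle, and outputs $d$.*

Thus determining the dimension, detecting the geometry and finding a cycle all take $\rho^d$ queries, up to factors polynomial in $d$.

The algorithm builds on the observation of Friedrich et al. that heavy neighbours of a light vertex are more likely to be adjacent. Finding a hub of weight $A^d$ costs about $A^{ad}$ queries, and the hub forms about $(A-1/4)^d$ triangles with light vertices in expectation. This explains the four regimes.

- For $\beta\ge10/3$, hubs are too expensive, and $A=1$ is best.
- For $13/4<\beta<10/3$, the algorithm inspects exponentially many hubs, with $1<A<5/4$.
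- For $3\le\beta\le13/4$, it inspects only polynomially many hubs, with $A=5/4$.
- For $\beta<3$, its hubs have more neighbours than it can read, so it samples them. When $\beta$ is close to $2$, it also waits for a second hub, of weight $\theta^d$, before trying to close a triangle. This leads to (1).

### 1.3 Future work

Our proofs use the product structure of the maximum norm and the absence of noise. We do not determine the base for other norms or for positive temperature. The exact polynomial factor in $d$ also remains open.

## 2 Preliminaries

Throughout, $d\to\infty$ and $d=o(\log n)$, so that $e^{O(d)}=n^{o(1)}$. Implicit constants may depend on $\beta,\lambda,w_0$. We abbreviate "asymptotically almost surely" to a.a.s.

### 2.1 Probabilistic tools

If $X$ is Poisson or a sum of independent Bernoulli variables, we use the Chernoff bounds $\Pr[X\ge t]\le2^{-t}$ for $t\ge2e\,\mathbb EX$, and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.

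Let $U_0,U_1,\dots$ be independent and uniform on $[-1/2,1/2]$. For positive $L_0,\dots,L_k$, let $f(L_0,\dots,L_k)$ be the density of $\sum L_iU_i$ at $0$. This function is symmetric and homogeneous of degree $-1$, and
$$\Pr\Big[\Big|\sum_{i\ge1}L_iU_i\Big|\le L_0/2\Big]=L_0\,f(L_0,\dots,L_k).$$

**Lemma 3.**

1. *The value of $f$ does not increase if an argument is increased or a new argument is added.*
2. *It does not decrease if some of the arguments are all replaced by their geometric mean.*
3. *Let $\kappa_r=f(1,\dots,1)$, with $r\ge2$ arguments. Then $\kappa_4=2/3$, $\kappa_5=115/192$ and $\kappa_r\le\sqrt{2/r}$.*

*Proof.* Part 1 holds because these sums have symmetric unimodal densities.

Proschan (1965) proved that $\Pr[|\sum L_iX_i|\le t]$ is Schur-concave in the non-negative coefficients $L_i$ when the $X_i$ are i.i.d. with a symmetric log-concave density. Letting $t\to0$ gives part 2 for the arithmetic mean. Part 1 then gives it for the geometric mean.

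The values in part 3 are those of the Irwin–Hall density, and the bound is the cube slicing inequality of Ball (1986). ∎

The Hellinger distance is the metric given by $\mathrm{Hel}^2(p,q)=1-\int\sqrt{pq}$. It satisfies $\mathrm{TV}^2\le2\,\mathrm{Hel}^2\le\mathrm{KL}$. The next lemma collects two standard estimates.

**Lemma 4.**

1. *Let two processes with finitely many steps start in the same state. If, along every history, the squared Hellinger distances between their transition laws sum to at most $\eta<1$, then their total variation distance is at most $\sqrt{2\eta}$.*
2. *If $0\le X,\mu\le m/2$ and $X$ is an integer, then*
$$\mathrm{Hel}^2\big(X+\mathrm{Poi}(m-\mu),\ \mathrm{Poi}(m)\big)\le\frac{(X-\mu)^2+4X}{2m}.$$

*Proof.* For part 1, let $h_t$ be the distance at step $t$. The affinity $\int\sqrt{pq}$ of the two processes is the expectation of $\prod_t(1-h_t^2)$ under the process whose transition laws are the normalised geometric means. This product is at least $1-\eta$.

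For part 2, let $m'=m-X$. We have
$$\mathrm{Hel}^2(\mathrm{Poi}(m-\mu),\mathrm{Poi}(m'))\le\tfrac12\big(\sqrt{m-\mu}-\sqrt{m'}\big)^2\le\frac{(X-\mu)^2}{4m}.$$
Jensen's inequality, followed by comparison of the sum with an integral, gives
$$\mathrm{KL}\big(X+\mathrm{Poi}(m')\,\|\,\mathrm{Poi}(m)\big)\le X+m'\log\frac{m'}m+\sum_{j=1}^X\log\frac{m'+j}m\le\log\frac m{m'}\le\frac{2X}m.$$
The triangle inequality finishes the proof. ∎

### 2.2 Basic properties of the GIRG model

By changing $\lambda$ we may assume $w_0=1$. We call $\theta_v=w_v^{1/d}\ge1$ the *scale* of $v$. We stretch the torus to side length $(n/\lambda)^{1/d}$, which tends to infinity. Then $u\sim v$ if and only if $\|x_u-x_v\|_\infty\le\theta_u\theta_v/2$.

The *mark* of a vertex is its position together with its weight. Let $\nu$ be $n$ times the law of a mark, and let $W$ denote a random weight. Let $B_v=B(x_v,\theta_v)$ be the set of marks adjacent to $v$. Then
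$$m_v:=\nu(B_v)=\mathbb E\min\{n,\lambda w_vW\}=O(w_v),$$
and $m_v\ge\lambda w_v$ if $w_v\le n/\lambda$.

Consider a mark drawn from $\nu(\cdot\mid B_v)$. The law of its weight does not depend on $d$ or $x_v$, and its density is at most
$$(a+1)\,w^{-a-1}. \tag{2}$$
The same bound holds for $W$. Given the weight, the position is uniform in the corresponding cube around $x_v$.

Now take a path of bounded length $k\ge2$ with bounded scales $\theta_0,\dots,\theta_k$, and condition on its edges being present. The increments along the path are independent and do not wrap around the torus. Hence its ends are adjacent with probability $\pi^d$, where
$$\pi=\pi(\theta_0,\dots,\theta_k)=\theta_0\theta_k\,f(\theta_0\theta_1,\dots,\theta_{k-1}\theta_k,\theta_k\theta_0). \tag{3}$$

Cutting two corners off a rectangle shows that $P(x,y)=f(1/x,1/y,1)$ for $x,y\ge1$. We use this identity to define $P$ for all $x,y>0$. Then $P$ is non-decreasing in both arguments, and
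$$\pi(x,z,y)=P(x/z,y/z),\qquad P(tx,ty)\le tP(x,y)\ \ (t\ge1),\qquad P(x,x)=x-x^2/4\ \ (x\le2). \tag{4}$$

### 2.3 Basic properties of the base

For every $\beta$ we put $H=\rho^{1/a}$. By (2), $H^d$ is roughly the largest weight that $\rho^d$ queries can find. In all cases $H<2$.

**Lemma 5.**

1. *If $a\ge1$, then $\max_{1\le\theta\le H}\theta^{-a}(\theta-1/4)=1/\rho$.*
2. *If $a\le1$, then (1) has a unique solution in $(1,2)$. Moreover, $\rho\le5/4$ and $\rho H\le9/4$.*
3. *If $a\le1/2$, then $\rho^2<3/2$. If $1/2\le a\le1$, the maximum in (1) is attained at $\theta=1$.*

*Proof.* (1) The function increases up to $\theta^*=a/(4a-4)$ and then decreases. If $a\le5/4$, then $\theta^*\ge5/4=H$. If $a\ge4/3$, then $\theta^*\le1$. In between, $\theta^*\in[1,5/4]$ and $(\theta^*)^a=\rho\,(\theta^*-1/4)\le\rho$, so $\theta^*\le H$. Evaluating at $H$, $1$ and $\theta^*$, respectively, gives the claim.

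(2) The left side of (1) is continuous and strictly increasing in $H$. It is below $1$ at $H=1$. It is above $1$ at $H=2$, as one sees by taking $\theta$ slightly below $2$. Taking $\theta=1$ in (1) gives
$$\rho\,\big(1-1/(4H)\big)\le1. \tag{5}$$
Since $H\ge\rho$, this implies $\rho\le5/4$, and so $\rho H\le9/4$ if $H\le9/5$. If $H>9/5$, taking $\theta=\sqrt H>4/3$ gives
$$\rho\le P(4/3,9/5)^{-2}=(2160/2039)^2<9/8,$$
and again $\rho H\le9/4$.

(3) If $a\le1/2$, then $H\ge\rho^2$, and (5) gives $\rho\le(1+\sqrt2)/2<\sqrt{3/2}$.

For the last claim, put $u=1/\theta$ and $v=1/H$. Where $P(\theta,H)<1$, the derivative of $\theta^{-a}P(\theta,H)$ with respect to $u$ has the sign of
$$-(1+a)u^2+2a(1+v)u+(1-a)(1-v)^2.$$
This concave function is non-negative at $u=0$. At $u=1$ it equals $v\,(2a-(1-a)(2-v))$, which is non-negative for $a\ge1/2$. Where $P(\theta,H)=1$, the function equals $u^a$. It is therefore non-decreasing in $u$ throughout. ∎

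## 3 Lower bound on the number of queries

We first show that an idealised exploration closes no cycle. We then show that this exploration describes what an algorithm sees.

### 3.1 Growing a forest adaptively

In the *forest game*, a player builds a rooted forest in at most $N$ steps. A step either creates a root with a mark drawn from $\nu/n$, or gives an existing vertex $u$ a child with a mark drawn from $\nu(\cdot\mid B_u)$. A vertex $u$ may receive at most $d^3w_u$ children. The player may use randomness and sees the weights, but not the positions. A *collision* is a pair of vertices whose marks are adjacent but which are not joined by a forest edge.

**Lemma 6.** *There is a constant $C_1=C_1(\beta)$ such that, for every strategy and all large $n$, the probability that a collision or a weight above $H^d$ occurs is at most $d^{C_1}N\rho^{-d}$.*

For $\beta\le3$ we need the following inequality, which is proved in Section 3.2.

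**Lemma 7.** *Let $a\le1$, $k\ge2$ and $\theta_0,\dots,\theta_k\in[1,H]$. Put $M=\min\{\rho,\theta_1\cdots\theta_{k-1}\}$. Then*
$$\max\{1,M\theta_k^{-a}\}\cdot\pi(\theta_0,\dots,\theta_k)\le\theta_0^a/\rho.$$

*Proof of Lemma 6.* We may assume $N\le\rho^d$. By (2), a weight above $H^d$ occurs with probability $O(N\rho^{-d})$. From now on we count only paths whose weights are all at most $H^d$.

When a root is created, we secretly sample the whole tree below it, with $\lfloor d^3w_u\rfloor$ children for every vertex $u$. The player receives these children in order. When a vertex joins the forest, nothing in its subtree has yet been revealed.

Given all weights and the player's coins, the forest is determined. The root positions and the increments along the edges are still independent and uniform. We sum the conditional collision probabilities over all pairs.

*Distant pairs.* Choose a constant $K$ with $H^2\kappa_K\le\rho^{-2}$. A sum of $K$ increments has density at most $\kappa_K^d$, and further independent increments do not increase this bound. So two vertices at forest distance more than $K$ collide with probability at most $\rho^{-2d}$. Vertices in different trees collide with probability at most $\lambda H^{2d}/n\le\rho^{-2d}$. These pairs contribute at most $N^2\rho^{-2d}\le N\rho^{-d}$.

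It remains to bound the sum of $\pi^d$ over forest paths of length $2\le k\le K$. The *top* of a path is its vertex closest to the root.

*Close pairs for $a\ge1$.* Let $y$ be the vertex added at a given step. Let $R_y$ be the sum of $\pi^d$ over all paths of these lengths in the secret tree that have top $y$. Fix $k$ and the index of $y$ on the path, and let $e_j$ be the number of children that the $j$-th vertex has on the path. By (2), these paths contribute to $\mathbb ER_y$ at most
$$d^{O(1)}\int_{[1,H^d]^{k+1}}\pi^d\,\prod_{j=0}^kw_j^{e_j-a}\,\frac{\mathrm dw_j}{w_j}.$$
Two arguments of $f$ in (3) contain the factor $\theta_y$. Lemma 3 therefore gives
$$\pi\le\theta_0\theta_k\,f(\theta_y,\theta_y,1)=\theta_0\theta_k\,(\theta_y-1/4)/\theta_y^2.$$
The number $e_j+\mathbf 1[j\in\{0,k\}]$ equals $2$ at the top and $1$ elsewhere. By Lemma 5,
$$\pi\prod_j\theta_j^{e_j-a}\le\theta_y^{-a}(\theta_y-1/4)\prod_{j\ne y}\theta_j^{1-a}\le1/\rho.$$
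Since $\int_1^{H^d}\mathrm dw/w=O(d)$, we get $\mathbb ER_y\le d^{O(1)}\rho^{-d}$. Summing over the $N$ steps finishes this case.

*Close pairs for $a\le1$.* Let $\omega,\omega_1,\omega_2,\dots$ range over the powers of two in $[1,H^d]$. We claim that the following two statements hold with probability at least $1-e^{O(d)}2^{-d^2}$.

(a) For every $\omega$, at most $d^2\max\{1,\rho^d\omega^{-a}\}$ forest vertices have weight at least $\omega$.

(b) For every forest vertex $y$, every $1\le j\le K$ and all $\omega_1,\dots,\omega_j$, the number of descending paths $y,y_1,\dots,y_j$ in the secret tree with $w_{y_i}\in[\omega_i,2\omega_i)$ is at most
$$d^{3K+2}\max\{1,\ w_y\omega_1\cdots\omega_{j-1}\,\omega_j^{-a}\}.$$

Indeed, the count in (a) is dominated by a binomial variable with mean $O(N\omega^{-a})$. In (b), given the first $j-1$ levels, there are at most $(2d^3)^jw_y\omega_1\cdots\omega_{j-1}$ candidates for $y_j$. Each succeeds independently with probability $O(\omega_j^{-a})$. The Chernoff bound and a union bound give the claim.

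Assume (a) and (b), and fix a forest vertex $v$. Consider the vertices $u$ added before $v$ whose distance from $v$ is between $2$ and $K$. The top $y$ of the path from $v$ to $u$ is a proper ancestor of $v$. Group these vertices $u$ by $y$ and by the sequence of dyadic weight classes on the way from $y$ down to $u$. There are $d^{O(1)}$ groups.

If $u=y$, the group has one member. Otherwise $y,y_1,\dots,y_{j-1}$ are interior vertices of the path from $v$ to $u$. In either case, for any member $u$, (a) and (b) bound the size of its group by
$$d^{O(1)}\max\{1,M\theta_u^{-a}\}^d,$$
where $M$ is defined as in Lemma 7 for the path from $v$ to $u$. Choose the member with the largest $\pi$. By Lemma 7, the group contributes at most $d^{O(1)}w_v^a\rho^{-d}$.

Finally, (2) gives $\mathbb E\sum_vw_v^a\,\mathbf 1[w_v\le H^d]=O(dN)$, which completes the proof. ∎

### 3.2 Bounding the closing probability of a path

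*Proof of Lemma 7.* Lemma 3 and (1) give
$$\pi\le P(\theta_0,\theta_k)\le P(\theta_0,H)\le\theta_0^a/\rho.$$
Put $\theta=\sqrt{\theta_0\theta_k}\in[1,H]$. It remains to prove
$$\Phi:=\rho M\theta^{-2a}\pi\le1.$$

*Case 1: $k=2$.* By Lemma 3 and (4), $\pi\le\theta^2f(\theta M,\theta M,\theta^2)=P(\theta/M,\theta/M)$. Since $M\le\rho$,
$$\Phi\le\rho\,\theta^{1-2a}\big(1-\theta/(4\rho)\big). \tag{6}$$
The derivative of the logarithm of the right side with respect to $\log\theta$ is $1-2a-\theta/(4\rho-\theta)\le3/4-2a$. For $a\ge3/8$ the maximum is therefore at $\theta=1$, where the value is $\rho-1/4\le1$.

For $a\le3/8$, we maximise (6) over all $\theta>0$. The maximum is at $\theta=2\rho(1-2a)/(1-a)$, which gives
$$a^{-1}\log\Phi\le2(1-a)\log H+g(a)-2\log2,$$
where
$$g(a)=\frac{(1-2a)\log(1-2a)-2(1-a)\log(1-a)}a=\sum_{j\ge2}\frac{2^j-2}{j(j-1)}\,a^{j-1}.$$
The function $g$ is convex, with $g(0)=0$ and $g(1/4)<0.34<\frac12\log2$. Hence $g(a)\le2a\log2$ for $a\le1/4$, and $H<2$ settles this range.

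For $a\in[1/4,3/8]$ we use $H^{1+a}=\rho H\le9/4$. The function
$$\frac{2(1-a)}{1+a}\log\frac94+g(a)$$
is convex. Its values at $1/4$ and $3/8$ are below $1.32$ and $1.38$, and both are less than $2\log2$.

*Case 2: $k\ge3$ and $\theta^2\le H$.* Let $r=k+1\ge4$. The $r$ arguments of $f$ in (3) have geometric mean at least $(\theta^2M)^{2/r}$. By Lemma 3,
$$\Phi\le\kappa_r\,\rho\,\theta^{-2a}(M\theta^2)^{1-2/r}\le\kappa_r\,\rho\,\theta^{-2a}(\rho\theta^2)^{1-2/r}.$$
The right side is a monomial in $\theta$, so it suffices to check the two endpoints. At $\theta^2=H$ it equals $\kappa_r(\rho H)^{1-2/r}$. At $\theta=1$ it equals $\kappa_r\rho^{2-2/r}\le\kappa_r(\rho^3)^{1-2/r}$. By Lemma 5, both are at most
$$\kappa_r\,(9/4)^{1-2/r}.$$
This equals $1$ for $r=4$ and is below $0.98$ for $r=5$. For $r\ge6$ it is at most $\sqrt{2/r}\,(9/4)^{1-2/r}$, which is decreasing in $r$ and is below $0.992$ at $r=6$.

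*Case 3: $k\ge3$ and $\theta^2\ge H$.* Let $y=2\theta+1-\theta^2\in[1,2]$. Applying Lemma 3 and cutting two corners off a box, we get
$$\pi\le\theta^2f(\theta,\theta,1,\theta^2)=1-\frac{y^3}{24\theta^2}.$$
Let $\theta'=\theta^2/H\ge1$ and $z=(\theta'+H-\theta^2)_+$. By (1),
$$\rho M\theta^{-2a}\le(H/\theta')^a\le P(\theta',H)^{-1}=\Big(1-\frac{z^2}{4\theta^2}\Big)^{-1}.$$
It is thus enough to show $6z^2\le y^3$.

Note that $z=(1-(\theta'-1)(H-1))_+\le1$. If $\theta\le\sqrt2$, then $y^3\ge1.82^3>6$, as required.

If $\theta\ge\sqrt2$, then $\theta\le H\le2$ implies $z\le z_0:=2-\theta^2/2\in(0,1]$. Also
$$y=1+\frac{2\theta}{2+\theta}\,z_0\ge1+0.82\,z_0.$$
The function $(1+0.82t)^3/t^2$ is decreasing on $(0,1]$ and exceeds $6$ at $t=1$. Hence $y^3\ge6z_0^2\ge6z^2$. ∎

### 3.3 From forests to graphs

We first make the algorithm stronger. When a vertex first appears in a query or an answer, we say that it is *visited*. At that moment we reveal its weight, its degree, its edges to earlier visited vertices, and the array entries that hold those edges.

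Only two kinds of step now give new information. The algorithm can *jump* to an unvisited label, which creates a root. It can also *open* an unknown array entry of a visited vertex, which becomes the parent of the vertex found there. Each query requires at most two steps.

We *abort* if a newly visited vertex is adjacent to an earlier one other than its parent. Until then, a visit to $v$ reveals $w_v$ and the number $D_v$ of its neighbours other than its parent. We call their array entries the *slots* of $v$.

By exchangeability, new labels and the parent's place in the array are uniformly random. The algorithm can generate them itself, and a jump leads to a uniformly random unvisited vertex. We fix all the algorithm's coins. The *transcript* is the sequence of pairs $(w_v,D_v)$, together with a possible abort.

The *forest oracle* draws marks as in the forest game, draws $D_v\sim\mathrm{Poi}(m_v)$ independently, and never aborts. The law of its transcript does not depend on $d$.

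**Lemma 8.** *Suppose the algorithm takes at most $N\le d^{-C_1-41}\rho^d$ steps. Then its transcripts on a GIRG of dimension $d$ and on a Chung–Lu graph are both within total variation distance $o(1)$ of its transcript with the forest oracle.*

*Proof.* We pass through two intermediate oracles. Each keeps a hidden set of *exposed* vertices with their marks, consisting of the visited vertices and the occupants of their slots. When $v$ is visited, they abort under the rule above. Otherwise, put
$$O_v=B_v\cap\bigcup_{u\text{ visited before }v}B_u,\qquad\mu_v=\nu(O_v).$$
The *old neighbours* of $v$ are the exposed vertices in $B_v$ other than $v$ and its parent. Let $X_v$ be their number.

Both oracles expose $Y_v$ new vertices with independent marks from $\nu(\cdot\mid B_v\setminus O_v)$. They place the old and new neighbours into $D_v=X_v+Y_v$ slots in uniformly random order. Both answer a jump with a fresh mark from $\nu/n$. They differ only in the choice of $Y_v$.

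- The *Poisson oracle* draws $Y_v\sim\mathrm{Poi}(m_v-\mu_v)$.
- The *hybrid oracle* draws $D_v\sim\mathrm{Poi}(m_v)$ and sets $Y_v=D_v-X_v$. It aborts if $Y_v<0$ or $\mu_v>m_v/2$.

**Step 1: overlaps are small under the forest oracle.** By the Chernoff bounds, a.a.s. every visited vertex satisfies
$$D_v\le d^2w_v,\qquad\text{and}\qquad D_v\ge m_v/2\ \text{ if } m_v\ge d^2. \tag{7}$$
Let $k_v$ be the number of slots of $v$ opened during the run, and put $Z=\sum_v(1+k_v)\mu_v/m_v$.

Consider a player who simulates the run and quits if some $D_v$ exceeds $d^2w_v$. At the end, the player gives every vertex $v$ another $1+k_v$ children. This is a legal strategy with at most $3N$ steps. By Lemma 6, a collision or a weight above $H^d$ occurs with probability at most $d^{-40}$.

An additional child of $v$ that lands in $O_v$ causes a collision. Given the run and its marks, all additional children avoid this with probability at most $e^{-Z}$. Hence, a.a.s., the run satisfies (7), has no collision, has all weights at most $H^d$, and has $Z\le d^{-20}$. We call such a run *good*.

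**Step 2: coupling the forest and hybrid oracles.** When $v$ is visited, give each of its slots an independent mark $\xi\sim\nu(\cdot\mid B_v)$. The forest oracle returns $\xi$ if the slot is opened. Let $\xi'=\xi$ if $\xi\notin O_v$, and otherwise draw $\xi'$ afresh from $\nu(\cdot\mid B_v\setminus O_v)$. Also choose an independent uniformly random order of the slots.

The hybrid oracle uses the same roots and the same $D_v$. It puts the old neighbours into the first $X_v$ slots of the random order, and new vertices with marks $\xi'$ into the others. This gives it the correct transition law.

Condition on a good run of the forest oracle, including the marks of its visited vertices. The marks $\xi'$ of the slots that are never opened remain independent, with their original laws. Let $\tilde X_v$ count those that belong to a vertex visited before $v$ and lie in $B_v$. The sets $B_u\setminus O_u$ are disjoint, so
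$$\mathbb E\tilde X_v\le\sum_{u\text{ before }v}\frac{D_u}{m_u-\mu_u}\,\nu\big(B_v\cap(B_u\setminus O_u)\big)=O(d^2)\,\mu_v.$$
By Markov's inequality, a.a.s.
$$\sum_v(1+k_v)\,\frac{\tilde X_v+\mu_v}{m_v}\le d^{-10}. \tag{8}$$
If $\tilde X_v\ge1$, then (8) gives $m_v\ge d^{10}$, and so $D_v\ge m_v/2\ge\tilde X_v$. The probability that some $v$ has an opened slot among the first $\tilde X_v$ of its random order is therefore at most $\sum_v2k_v\tilde X_v/m_v=o(1)$. Assume that this does not happen.

We check by induction that the two runs agree and that $X_v\le\tilde X_v$. There is no collision, so $\xi'=\xi$ for every slot that is ever opened. By induction, the slot leading to $v$ does not hold an old neighbour. Thus $v$ has the same mark in both runs and causes no abort.

An old neighbour of $v$ is not a root, so it was created in a slot of an earlier vertex. If that slot were ever opened, its occupant would collide with $v$. It is therefore counted by $\tilde X_v$. Hence $X_v\le\tilde X_v\le D_v$, which completes the induction.

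So a.a.s. the two oracles give the same transcript, and the hybrid run satisfies
$$\max_vw_v\le H^d\qquad\text{and}\qquad\sum_v\frac{X_v+\mu_v}{m_v}\le d^{-10}. \tag{9}$$

**Step 3: concentration under the Poisson oracle.** We claim that a.a.s. the following holds for every visited $v$, as long as all weights up to and including $w_v$ are at most $H^d$:
$$(X_v-\mu_v)^2\le d^7(X_v+\mu_v). \tag{10}$$
Since $v$ is chosen adaptively, we prove a bound that is uniform over its possible marks.

Draw the marks of $N$ potential roots in advance. Every $v$ under consideration lies within distance $2N$ of one of them and has scale in $[1,2]$. Cover these positions and scales by a grid of mesh $\eta=4^{-d}$. The grid has $e^{O(d^2)}$ points. If $(x,\theta)$ is the grid point nearest to $(x_v,\theta_v)$, then
$$B(x,\theta-3\eta)\subseteq B_v\subseteq B(x,\theta+3\eta).$$
The measures of the outer and the inner set differ by $O(d\,3^d\eta)\le1$.

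Fix one of these inner or outer sets $B$. After $t$ visits, let $G_t$ be the number of exposed non-root vertices in $B$, and let $V_t=\nu(B\cap\bigcup_uB_u)$. Given the past and the newly visited mark, the increment of $G_t$ is Poisson with mean equal to the increment of $V_t$. Since $e^\gamma-1-\gamma\le\gamma^2$ for $|\gamma|\le1$, the process
$$\exp\big(\gamma(G_t-V_t)-\gamma^2V_t\big)$$
is a supermartingale. By the maximal inequality and a union bound, with probability $1-e^{O(d^2)-d^3}$ we have
$$|G_t-V_t|\le\gamma V_t+d^3/\gamma$$
for all these sets $B$, all $t$, and all $\gamma\in\{1,\frac12,\dots,2^{-d}\}$. As $V_t=O(3^d)$, the best choice of $\gamma$ gives $|G_t-V_t|=O(d^3\sqrt{1+V_t})$.

Just before the new neighbours of $v$ are drawn, $X_v$ differs by at most $2$ from the number of exposed non-root vertices in $B_v$. The two inclusions therefore give $(X_v-\mu_v)^2=O(d^6(1+\mu_v))$. This proves (10) if $X_v+\mu_v\ge1$. Otherwise $X_v=0$ and $\mu_v<1$, and (10) is trivial.

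**Step 4: comparing the hybrid and Poisson oracles.** Stop both processes just before $Y_v$ is drawn, at the first $v$ for which either (10) fails, or (9) fails for the vertices up to and including $v$.

Before this time, Lemma 4(2) bounds the squared Hellinger distance of the step at $v$ by $d^7(X_v+\mu_v)/m_v$. These bounds sum to at most $d^{-3}$. By Lemma 4(1), the stopped processes, including their hidden states, are within distance $o(1)$.

A stop due to (9) has probability $o(1)$ for the hybrid oracle by Step 2, and hence for both oracles. A stop due to (10) alone has probability $o(1)$ for the Poisson oracle by Step 3, and hence for both. So the unstopped processes are also within distance $o(1)$.

**Step 5: the GIRG.** At each visit to $v$, expose all vertices with marks in $B_v$. Let $\Gamma$ be the union of the earlier sets $B_u$, and let $n'$ be the number of unexposed vertices. Their marks are independent with law $\nu(\cdot\mid\Gamma^c)$. The number of new neighbours of $v$ is therefore binomial with parameters $n'$ and $(m_v-\mu_v)/(n-\nu(\Gamma))$. Their marks and their order have the same law as for the Poisson oracle.

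As long as all visited vertices satisfy $w_u\le H^d$ and $D_u\le d^2w_u$, both $n-n'$ and $\nu(\Gamma)$ are $n^{o(1)}$. The binomial law is then within $n^{-1+o(1)}$ of $\mathrm{Poi}(m_v-\mu_v)$. A jump can be coupled to a fresh mark with the same error. By Steps 1–4, these conditions hold a.a.s. for the Poisson oracle. Summing the errors over $N=n^{o(1)}$ steps proves the claim for GIRGs.

**Step 6: the Chung–Lu graph.** At each visit, expose all neighbours and their weights. We couple this step by step with the forest oracle, whose slots carry marks as in Step 2. For that oracle, a.a.s. all visited weights are at most $H^d$ and there are $n^{o(1)}$ slots. By (2), their weights are a.a.s. all at most $\sqrt n$.

While these bounds hold, an exposed unvisited vertex is adjacent to a newly visited one with probability at most $n^{-1/2+o(1)}$. So a.a.s. no old neighbour ever occurs.

Unexposed vertices have independent weights, conditioned on having no visited neighbour, an event of probability $1-n^{-1+o(1)}$. Jumps can thus be coupled as in Step 5. The weights of the new neighbours of $v$ form a binomial point process, which is within $n^{-1+o(1)}$ of the Poisson process with the same intensity.

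Write $p_u=\min\{1,\lambda w_uW/n\}$ and $\varepsilon=\min\{a,1\}/2$. This intensity differs from that of the forest oracle, in total variation, by at most
$$n^{-1+o(1)}+O(n)\sum_{u\text{ before }v}\mathbb E[p_vp_u]\le n^{-\varepsilon+o(1)}.$$
Here we used $p_u\le(\lambda w_uW/n)^\varepsilon$ and $\mathbb EW^{1+\varepsilon}<\infty$. These errors also sum to $o(1)$. Without old neighbours or jumps to exposed vertices there is no abort, which finishes the proof. ∎

*Proof of Theorem 1.* Take $C=C_1+42$. Then $d^{-C}\rho^d$ queries require at most $d^{-C_1-41}\rho^d$ steps. This bound is increasing for large $d$, so Lemma 8 applies to both $d$ and $d'$. All three transcripts are within $o(1)$ of the same law. Since the forest oracle never aborts, the visited vertices a.a.s. induce a forest. ∎

## 4 Finding the dimension with few queries

We fix a hub scale $A$ and an end scale $\sigma$.

- For $a\le1$, let $A=H$ and let $\sigma$ be a maximiser in (1). By Lemma 5, we can take $\sigma=1$ if $a\ge1/2$.
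- For $a>1$, let $A$ be the maximiser in Lemma 5(1) and let $\sigma=1$.

Put $b=\min\{A,A^a\}$ and $p=P(\sigma,A)$. In both cases,
$$1\le\sigma\le A\le H<2,\qquad p<1,\qquad A^{-a}b\,\sigma^{-a}p=1/\rho. \tag{11}$$
For $a\le1$, the inequality $\sigma\le A$ follows from (1) and $P\le1$. In both cases $p\le P(A,A)<1$. Let $c=p^{-1/9}>1$.

The algorithm runs in rounds $\ell=1,2,\dots$. Round $\ell$ uses the four disjoint weight intervals
$$I_0=[1,c),\qquad I_1=[c^3A^\ell,c^4A^\ell),\qquad I_2=[c,c^2),\qquad I_3=[c^2\sigma^\ell,c^3\sigma^\ell).$$
It proceeds as follows.

1. Take the first $N_\ell=\lceil\ell\rho^\ell\rceil$ labels as *seeds*, and give up if $N_\ell>n$. For each seed $r$ with weight in $I_0$, find all its neighbours $h$ with weight in $I_1$.
2. For each such pair $(r,h)$, retain each entry in the array of $h$ independently with probability $q=(b/A)^\ell$. Read only the retained entries.
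3. For each retained neighbour $v$ with weight in $I_2$, find all its neighbours $s$ with weight in $I_3$, and ask whether $s\sim h$.

Let $Z_\ell$ be the number of tuples $(r,h,v,s)$ for which the answer is yes. Define
$$\Lambda_\ell=N_\ell\,q\,\lambda^3\,\mathbb E[W;I_0]\;\mathbb E[W^2;I_1]\;\mathbb E[W^2;I_2]\;\mathbb E[W;I_3],\qquad\tau_\ell=\Lambda_\ell\,p^{\ell+1/3},$$
where $\mathbb E[\,\cdot\,;I]$ denotes expectation restricted to $W\in I$. The algorithm outputs the first $\ell$ with $Z_\ell\ge\tau_\ell$. By (11), $\Lambda_\ell=\Theta(\ell p^{-\ell})$, and so $\tau_\ell=\Theta(\ell)$.

**Lemma 9.** *On a GIRG of dimension $d$,*
$$\mathbb EZ_d\ge(1-o(1))\,p^{-1/3}\tau_d,\qquad\text{and}\qquad\mathbb EZ_\ell\le p^{d-\ell-2/3}\tau_\ell\ \text{ for }\ell\le d.$$
*For every fixed $j$ and $d-j\le\ell\le d$, we have $\mathrm{Var}\,Z_\ell=O_j(d)$.*

*Proof.* Given the weights, the edges of a tree appear independently. All weights in the four intervals are $n^{o(1)}$. So the expected number of tuples that reach the pair query is $\Lambda_\ell(n-1)(n-2)(n-3)/n^3$.

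By (3) and (4), such a tuple succeeds with probability $P(x^{1/d},y^{1/d})^d$, where
$$x=w_s/w_v\in[\sigma^\ell,c^3\sigma^\ell],\qquad y=w_h/w_v\in[A^\ell,c^3A^\ell].$$
By (4) and monotonicity, this probability is at most $c^3p^d=p^{d-1/3}$ for $\ell\le d$. It is at least $p^d$ for $\ell=d$. This proves the bounds on the expectation.

Disjoint tuples are independent. The variance is therefore at most the expected number of intersecting pairs of successful tuples $(r,h,v,s)$ and $(r',h',v',s')$. Since the intervals are disjoint, a shared vertex plays the same role in both.

If $r\ne r'$, the union is connected and contains two seeds. Suppose it has $t$ vertices. There are at most $N_\ell^2n^{t-2}$ ways to label it, and a spanning tree is present with probability at most $n^{-(t-1)+o(1)}$. These pairs contribute $o(1)$.

Now let $r=r'$, and condition on the first tuple and its marks. In expectation, a seed has $O(A^{-a\ell})$ further neighbours in $I_1$. A hub has $O(b^\ell)$ further retained neighbours in $I_2$, and each of these has $O(\sigma^{-a\ell})$ further neighbours in $I_3$. The expected number of second tuples is $O(1)$ in each of the following cases.

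- If $h'\ne h$, it is $O(A^{-a\ell}b^\ell)$, and $b\le A^a$.
- If $h'=h$ and $v'=v$, it is at most $1+O(\sigma^{-a\ell})$.
- If $h'=h$, $v'\ne v$ and $s'\ne s$, it is $O((b\sigma^{-a}p)^\ell)$. By (11), $b\sigma^{-a}p=A^a/\rho\le1$.
- If $h'=h$, $v'\ne v$, $s'=s$ and $\sigma=1$, then $v'$ is a neighbour of $s$, which has bounded weight.

Together, these cases contribute $O(\mathbb EZ_\ell)=O(d)$.

The remaining case is $h'=h$, $v'\ne v$, $s'=s$ and $\sigma>1$. Here $a<1/2$ and $b=A^a=\rho$. We count these pairs directly and ignore the edge $hs$.

The expected number of choices for $(r,h)$ is $O(N_\ell A^{-a\ell})=O(d)$. Per unit volume, there are in expectation $O(\sigma^{-(a+1)\ell})$ candidates for $s$, and $O(q)$ retained candidates for each of $v$ and $v'$. Both $v$ and $v'$ lie in the intersection of two cubes, centred at $x_h$ and $x_s$, with side lengths $c^{6/d}A$ and $c^{6/d}\sigma$.

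For two intervals of lengths $\sigma\le A$, the squared length of their intersection integrates over all shifts to $\sigma^2(A-\sigma/3)$. Put $t=\sigma/A\le1$. Since $\ell\ge d-j$, the contribution is
$$O_j(d)\,\Big[\sigma^{-a-1}(\rho/A)^2\,\sigma^2(A-\sigma/3)\Big]^d=O_j(d)\,\Big[\sigma^{-a}\rho^2\,t\,(1-t/3)\Big]^d.$$
The last bracket is at most $2\rho^2/3$, which is less than $1$ by Lemma 5(3). ∎

*Proof of Theorem 2.* Fix $j$. By Markov's inequality and Lemma 9, some round $\ell<d-j$ accepts with probability $O(p^j)$.

For $d-j\le\ell<d$ we have $\mathbb EZ_\ell\le p^{1/3}\tau_\ell$, whereas $\mathbb EZ_d\ge(1-o(1))p^{-1/3}\tau_d$. These thresholds are $\Theta(d)$. By Chebyshev's inequality, each of the rounds $d-j,\dots,d$ decides wrongly with probability $O_j(1/d)$. Since $j$ is arbitrary, the algorithm a.a.s. outputs $d$. In that case $Z_d>0$, so it has found a triangle.

The expected neighbour counts in the proof of Lemma 9 show that round $\ell\le d$ makes $O(N_\ell(1+A^{-a\ell}b^\ell))=O(N_\ell)$ queries in expectation. The first $d$ rounds therefore make $O(d\rho^d)$ queries in expectation. By Markov's inequality, they a.a.s. make at most $d^2\rho^d$. ∎
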